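# FALSE LIMITS OF AN SQP-FILTER METHOD WITH UNDAMPED BFGS UPDATES: A CRITERION IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [8], Li gives an SQP-Filter method that applies the undamped BFGS update whenever the measured curvature is positive. The convergence theorem there assumes that the matrices stay bounded. We show that this assumption cannot be removed. For smooth problems with two variables and one equality constraint, we determine, apart from degenerate cases, exactly which non-KT points and multipliers are limits of the full-step iteration. Each such limit is reached Q-quadratically from a suitable initial point and matrix, with positive curvature at every step and with every step accepted by the filter. For the $2\times2$ symmetric eigenvalue problem, every unit vector that is not an eigenvector is such a limit. In the same planar setting, updating only when $y^Td\ge\eta\|d\|^4$ removes all false primal-dual limits at regular points, and the exponent 4 cannot be increased.

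*Mathematics subject classification:* 65K05, 90C30, 90C53, 90C55.
*Key words:* Nonlinear programming, Sequential quadratic programming, Filter, BFGS update, False convergence.

## 1. Introduction

This paper studies which points can be limits of an SQP method whose matrices come from the BFGS formula. We mainly treat the problem

$$\min f(x)\quad \text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are at least twice continuously differentiable. The Lagrangian is $L(x,\lambda)=f(x)-\lambda^Tc(x)$, and its derivatives are taken in $x$. KT stands for Kuhn-Tucker. A subscript $k$ is an iteration index, and $z_{k,1}$ is the first component of $z_k$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

Filter methods were introduced by Fletcher and Leyffer [4] and analysed by Fletcher, Leyffer and Toint [5]. Li [8] makes the filter stricter at large constraint violation, adds a second trial step at small violation, and replaces exact Hessians by BFGS matrices. Theorem 4.17 of [8] asserts that accumulation points are KT points or fail a constraint qualification. Like the theorems of [5] and of Han [7], it assumes bounded matrices. Since the algorithm itself generates these matrices, one would like to drop that assumption.

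The closest earlier results are of two kinds. For constrained problems, the local theory of BFGS in [1] requires a positive definite Hessian of the Lagrangian. Powell [13] introduced damping for the indefinite case and later reported severe ill-conditioning of the matrices [14]. For unconstrained problems, Dai [2, 3] and Mascarenhas [10] constructed functions on which BFGS with a line search fails. Their functions are built around the iterates, and the iterates do not converge. Criticality of the limit of a convergent BFGS sequence has recently been studied for nonsmooth functions by Gebken [6].

Here the problem is given in advance and we find its false limits. Let $n=2$, $m=1$, and let $\bar x$ be a regular feasible point that is not a KT point. For a multiplier $\bar\lambda$, take the direction $e$ orthogonal to $\nabla L(\bar x,\bar\lambda)$, scaled so that $e^T\nabla^2c\,e=2\nabla c^Te\ne0$. For $C^3$ data, and apart from degenerate cases, we prove that $(\bar x,\bar\lambda)$ is a limit of the full-step iteration if and only if

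$$\nabla^2L\,e=b\,\nabla L\ \text{ for some } b,\qquad\text{and}\qquad b>1\ \text{ or }\ \nabla^3L[e,e,e]<0 .$$

We know of no earlier criterion of this kind. We borrow the use of traces and determinants from Powell [12], and the idea of prescribing the steps before the matrices from [2, 3, 10]. Our initial data are specially chosen, and we make no claim about random starting points or about the damped update.

Section 2 recalls Li's method. Section 3 explains the mechanism and gives an example that starts from the unit matrix. Section 4 proves the criterion. Section 5 applies it and finds the sharp exponent for a curvature threshold.

## 2. Li's SQP-Filter Method

At $x_k$, Algorithm 4.1 of [8] minimizes $\Psi(d)=\nabla f(x_k)^Td+\frac12d^TB_kd$ subject to the linearized constraints and $\|d\|_\infty\le\rho$. Every iteration starts with the same radius $\rho^{(0)}$. Let $h$ be the $\ell_1$ constraint violation, and put $\Delta\Psi=-\Psi(d)$ and $\Delta f=f(x_k)-f(x_k+d)$.

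We need only a sufficient condition for acceptance. With the constants $\beta,\sigma\in(0,1)$ of [8], the first trial step is accepted if

$$h(x_k+d)\le\min\{\beta,0.01\}\min_{j\le k}h(x_j),\qquad\text{and}\qquad \Delta\Psi\le0\ \text{ or }\ \Delta f\ge\sigma\Delta\Psi. \tag{2.1}$$

Indeed, the first inequality sends the trial point to the fine filter and makes it acceptable to every entry there. The coarse filter, the second trial step and restoration are then not used.

If $B_k$ is positive definite and the trust region is inactive, the iteration for (1.1) is

$$B_kd_k=-r_k,\qquad c(x_k)+\nabla c(x_k)^Td_k=0,\qquad x_{k+1}=x_k+d_k, \tag{2.2}$$

where $r_k=\nabla L(x_k,\lambda_k)$ and $\lambda_k$ is the QP multiplier. As in [13], we take this to be the multiplier meant in the update formula (4.2) of [8]. Put

$$y_k=\nabla L(x_{k+1},\lambda_k)-r_k,\qquad \nu_k=y_k^Td_k,\qquad \mu_k=d_k^TB_kd_k=-r_k^Td_k .$$

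Li's rule sets $B_{k+1}=B_k$ if $\nu_k<0$. Otherwise it sets

$$B_{k+1}=B_k-\frac{r_kr_k^T}{\mu_k}+\frac{\hat y_k\hat y_k^T}{\hat y_k^Td_k}, \tag{2.3}$$

with $\hat y_k=y_k$ if $\nu_k>0$ and $\hat y_k=y_k+0.1d_k$ if $\nu_k=0$. This preserves positive definiteness.

**Definition 2.1.** *A run is an infinite sequence generated by (2.2) and Li's rule, with $B_0$ positive definite and all $d_k\neq0$. It is pure if $\nu_k>0$ for all $k$.*

Thus a pure run uses the ordinary BFGS formula at every iteration.

**Definition 2.2.** *A pair $(\bar x,\bar\lambda)$ is a false limit if $\bar x$ is not a KT point and $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$ in some run.*

By (2.2), such a point $\bar x$ is feasible.

## 3. The Main Idea of Our Construction

If $\nu_k$ is positive but very small, (2.3) creates a very large eigenvalue. The next step is then little more than a Newton step for $c=0$. Its direction depends on the size of that eigenvalue, so we can adjust $\nu_k$ to make $\nu_{k+1}$ very small as well. The filter sees only a rapidly decreasing constraint violation.

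In two variables $(u,v)$ this can be made exact. Write

$$d_k=-s_ke_k,\quad e_k=(\xi_k,1)^T,\quad z_k=-y_k/s_k,\quad \varepsilon_k=z_k^Te_k,\quad \omega_k=r_k^Te_k,$$

so that $\nu_k=s_k^2\varepsilon_k$ and $\mu_k=s_k\omega_k$. Let $K_k=(B_k)_{11}$ and $D_k=\det B_k$. For a symmetric matrix $B$ and a vector $e=(\xi,1)^T$, direct expansion gives

$$\det B=B_{11}\,e^TBe-(Be)_1^2. \tag{3.1}$$

If $\varepsilon_k>0$, then $B_{k+1}e_k=z_k$. The BFGS determinant formula $D_{k+1}=D_k\nu_k/\mu_k$ and (3.1) give

$$D_{k+1}=\frac{D_ks_k\varepsilon_k}{\omega_k},\qquad K_{k+1}=\frac{z_{k,1}^2+D_{k+1}}{\varepsilon_k}. \tag{3.2}$$

Taking inner products with $(1,0)^T$ and $e_k$, we see that $B_{k+1}d_{k+1}=-r_{k+1}$ is then equivalent to the two equations

$$K_{k+1}(\xi_{k+1}-\xi_k)=\frac{r_{k+1,1}}{s_{k+1}}-z_{k,1}, \tag{3.3}$$

$$r_{k+1}^Te_k=s_{k+1}\,z_k^Te_{k+1}. \tag{3.4}$$

Pure runs are invariant under affine changes of variables, so we may choose convenient coordinates. We close this section with an example that uses the initial matrix and radius of the experiments in [8].

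**Example 3.1.** In the variables $X=(X_1,X_2)$, put $u=X_1$ and $v=4X_1+X_2$, and consider

$$\min\ \tfrac12(u^2+v^2)\quad\text{s.t.}\quad \tfrac12(v^2-1)\ge0,\quad v\ge0. \tag{3.5}$$

The objective is strictly convex, the feasible set is a half-plane, and the only KT point is $(u,v)=(0,1)$.

*Let $B_0=I$ in the variables $X$, $\rho^{(0)}=10$ and $\sigma\le13/16$. There is a starting point with $v_0=2$ and $0.55<u_0<1.05$ from which Li's algorithm accepts every full step, has $\nu_k>0$ for all $k$, and converges Q-quadratically to a point $(\bar u,1)$ with $\bar u\ge12/43$.*

*Proof.* We first study (2.2) for the single equality $\frac12(v^2-1)=0$, in the coordinates $(u,v)$. The numbers $s_k=(v_k^2-1)/(2v_k)$ and $v_{k+1}=v_k-s_k$ do not depend on $u_0$. They satisfy $0<s_k\le\frac38v_k$, and $v_k$ decreases quadratically to 1.

Put $\zeta_k=\lambda_k-1$ and $w_k=u_k-\xi_kv_k=u_{k+1}-\xi_kv_{k+1}$. Then $r_k=(u_k,-\zeta_kv_k)^T$, $z_k=(\xi_k,-\zeta_k)^T$ and $\varepsilon_k=\xi_k^2-\zeta_k$. Positive definiteness gives

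$$\omega_k=\xi_kw_k+\varepsilon_kv_k>0. \tag{3.6}$$

When $\varepsilon_k>0$, equations (3.2)–(3.4) become

$$\xi_{k+1}-\xi_k=\varepsilon_k\frac{u_{k+1}/s_{k+1}-\xi_k}{\xi_k^2+D_{k+1}},\qquad \zeta_{k+1}v_{k+1}=u_{k+1}\xi_k-s_{k+1}(\xi_k\xi_{k+1}-\zeta_k). \tag{3.7}$$

Thus $\xi_{k+1}>\xi_k$ if $\varepsilon_k>0$, $\xi_k>0$ and $w_k\ge0$. Also $w_{k+1}=w_k-(\xi_{k+1}-\xi_k)v_{k+1}$.

In these coordinates $B_0=\begin{pmatrix}17&-4\\-4&1\end{pmatrix}$. Using $\xi_0$ as the parameter, we have

$$u_0=\tfrac34(17\xi_0-4),\quad \zeta_0=\tfrac38(4\xi_0-1),\quad w_0=\tfrac{43}4\xi_0-3,\quad \varepsilon_0=\xi_0^2-\tfrac32\xi_0+\tfrac38 .$$

We construct closed parameter intervals $J_k$, each in the interior of the preceding one. Both $w_k$ and $\varepsilon_k$ will be positive inside $J_k$, with $w_k=0$ at one end $p$ and $\varepsilon_k=0$ at the other end $p'$. The interval $J_0=[12/43,(3-\sqrt3)/4]$ has these properties.

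Suppose $J_k$ is given. The quantities of iteration $k$ are continuous on it, and $\xi_k\ge\xi_0>0$. By (3.6), $\varepsilon_k>0$ at $p$, so $w_{k+1}<0$ there. By (3.6) again, $w_k>0$ at $p'$. As the parameter tends to $p'$, (3.7) gives

$$\xi_{k+1}-\xi_k\to0,\qquad w_{k+1}\to w_k>0,\qquad \varepsilon_{k+1}\to-\xi_kw_k/v_{k+1}<0 .$$

Let $q$ be the zero of $w_{k+1}$ inside $J_k$ nearest to $p'$. By (3.6), $\varepsilon_{k+1}>0$ at $q$. Let $q'$ be the first zero of $\varepsilon_{k+1}$ on the way from $q$ to $p'$. The interval with ends $q,q'$ is $J_{k+1}$.

Choose $\xi_0\in\bigcap_kJ_k$. The run is pure, $\xi_k$ increases, $u_k$ decreases, and $u_k>\xi_kv_k>12/43$. Hence $u_k\to\bar u\ge12/43$. Since $0\le u_k-\bar u\le u_0(v_k-1)$, convergence is Q-quadratic.

By (3.7), $\zeta_{k+1}v_{k+1}=\xi_ku_{k+2}+s_{k+1}\zeta_k$, so all multipliers are positive. The steps therefore solve the QP subproblems of (3.5). Their $\ell_\infty$ norms in the variables $X$ are less than 5, and $h=0$ throughout. Finally, let $G=s_k(u_k\xi_k+v_k)>0$. Then $\Delta\Psi<G$ and

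$$\Delta f=G-\tfrac12s_k^2(\xi_k^2+1)\ge\Big(1-\frac{s_k}{2v_k}\Big)G\ge\tfrac{13}{16}G .$$

So (2.1) holds. □

## 4. The Criterion and Its Proof

### 4.1 Necessary Conditions for a False Limit

Write $\bar r=\nabla L(\bar x,\bar\lambda)$ and $\bar W=\nabla^2L(\bar x,\bar\lambda)$. At a false limit $\bar r\ne0$. We call $k$ an *update iteration* if (2.3) is applied. The first result holds for all $n$ and $m$.

**Theorem 4.1.** *Suppose a run converges to a false limit. Then*

*(1) $\operatorname{tr}B_k\ge\|r_k\|^2/\mu_k\to\infty$;*

*(2) $\bar r^Td_k=o(\|d_k\|)$ along the update iterations;*

*(3) $0<\nu_k=O(\mu_k\|d_k\|^2)$ along some infinite subsequence of update iterations.*

*Consequently there is $e\neq0$ with $\bar r^Te=0$ and $e^T\bar We=0$.*

*Proof.* We have $\|r_k\|^2=d_k^TB_k^2d_k\le\mu_k\operatorname{tr}B_k$ and $\mu_k=-r_k^Td_k\to0$, which gives (1). At an update iteration, $\|\hat y_k\|=O(\|d_k\|)$ and

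$$r_{k+1}^Td_k=-d_{k+1}^TB_{k+1}d_k=-d_{k+1}^T\hat y_k=o(\|d_k\|),$$

which gives (2).

By (1) the trace increases infinitely often. At these iterations (2.3) implies $\hat y_k^Td_k<\mu_k\|\hat y_k\|^2/\|r_k\|^2$. For large $k$ this excludes the case $\nu_k=0$, in which $\hat y_k^Td_k=0.1\|d_k\|^2$. This proves (3). Since $y_k=(\bar W+o(1))d_k$, any accumulation point of $d_k/\|d_k\|$ along that subsequence serves as $e$. □

**Lemma 4.2.** *Let $n=2$, $m=1$, and suppose a run converges to a false limit with $\nabla c(\bar x)\ne0$. Then, along the whole run, $\bar r^Td_k=o(\|d_k\|)$ and $\|d_{k+1}\|=O(\|d_k\|^2)$.*

*Proof.* The vectors $\bar r$ and $\nabla c(\bar x)$ are independent. Choose coordinates in which they are $(1,0)^T$ and $(0,1)^T$.

Let $j<j'$ be consecutive update iterations. All estimates below are uniform for $j<k\le j'$ as $j\to\infty$. By Theorem 4.1(2), $e_j$ and $e_{j'}$ are defined and $\xi_j,\xi_{j'}\to0$. The matrices $B_k$ in this range all equal $B=B_{j+1}$, and $Be_j=O(1)$.

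Write $d_k=-\alpha_k(1,0)^T-s_ke_j$. The first component of $Bd_k=-r_k$ gives $B_{11}\alpha_k=1+o(1)$. Hence

$$0<\alpha_k\le2\alpha_{j'}=2s_{j'}(\xi_{j'}-\xi_j)=o(\|d_{j'}\|). \tag{4.1}$$

The linearized constraint and $c(x_k)=O(\|d_{k-1}\|^2)$ give $|s_k|\le o(\|d_k\|)+O(\|d_{k-1}\|^2)$. Thus $\|d_k\|\le2\alpha_k+C\|d_{k-1}\|^2$ for a constant $C$. If $\|d_k\|\ge\|d_{j'}\|$, then (4.1) yields

$$\|d_k\|\le2C\|d_{k-1}\|^2\le\|d_{k-1}\| .$$

By backward induction from $k=j'$, these inequalities hold throughout the range. Now (4.1) gives $\alpha_k=o(\|d_k\|)$, and both assertions follow. □

For the rest of this section we make the following assumption.

**Assumption 4.3.**

1. *$n=2$, $m=1$, and $f,c$ are three times continuously differentiable near $\bar x$.*
2. *$c(\bar x)=0$, and $\nabla f(\bar x),\nabla c(\bar x)$ are linearly independent.*
3. *A nonzero vector $e$ orthogonal to $\bar r$ satisfies $e^T\nabla^2c(\bar x)e\ne0$.*

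Since $\nabla c(\bar x)^Te\neq0$, there is a unique scaling of $e$ for which

$$e^T\nabla^2c(\bar x)e=2\nabla c(\bar x)^Te. \tag{4.2}$$

The necessary condition $e^T\bar We=0$ means that $\bar We$ is a multiple of $\bar r$. When it holds we define $b$ and $\kappa$ by

$$\bar We=b\,\bar r,\qquad \kappa=\nabla^3L(\bar x,\bar\lambda)[e,e,e]. \tag{4.3}$$

Suppose (4.3) holds. Choose $T$ with $\nabla c(\bar x)^TT=0$ and $\bar r^TT=1$, and write $x=\bar x+uT+ve$. Replace $f$ by $f-\bar\lambda c$ and $c$ by $c/\nabla c(\bar x)^Te$. These replacements shift and scale the multipliers but leave $d_k,r_k,y_k$ unchanged. We obtain a *normal form* with $\bar x=0$, $\bar\lambda=0$ and, at the origin,

$$\nabla f=(1,0)^T,\quad\nabla c=(0,1)^T,\quad f_{vv}=0,\quad f_{uv}=b,\quad f_{vvv}=\kappa,\quad c_{vv}=2 .$$

We shall use two expansions in this form. Let $x=(u,v)$ with $v>0$, let $\tilde e=(\xi,1)^T$, and let $v$, $u/v$, $s/v-1$, $\xi$ and $\lambda$ tend to zero. Since $f_v(x)=o(v)$,

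$$\nabla L(x,\lambda)^T\tilde e=\xi-\lambda+o(|\xi|+|\lambda|+v). \tag{4.4}$$

The mean of $f_{vv}$ on the segment from $x$ to $x-s\tilde e$ is $\frac12\kappa v+o(v)$. Therefore $z=\int_0^1\nabla^2L(x-ts\tilde e,\lambda)\tilde e\,dt$ satisfies

$$z=(b,0)^T+o(1),\qquad z^T\tilde e=2b\xi-2\lambda+\tfrac12\kappa v+o(|\xi|+|\lambda|+v). \tag{4.5}$$

**Lemma 4.4.** *If (4.3) holds with $b<1$ and $\kappa>0$, then $(\bar x,\bar\lambda)$ is not a false limit.*

*Proof.* Suppose it is, and use the normal form. By Lemma 4.2, $\xi_k\to0$. Taylor's formula gives $c(x_{k+1})=(1+o(1))s_k^2$, so $s_{k+1}=(1+o(1))s_k^2>0$. Summing the steps, we obtain $v_k=(1+o(1))s_k$ and $u_k=o(v_k)$.

At every late iteration,

$$K_{k+1}(\xi_{k+1}-\xi_k)=r_{k+1,1}/s_{k+1}-(B_{k+1}e_k)_1 .$$

The last term is $O(1)$ after an update and equals $r_{k,1}/s_k$ otherwise. In both cases the right side is eventually positive. Hence $\xi_k$ eventually increases to zero, and so $\xi_k<0$.

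Eliminating $\lambda_k$ between (4.4) and (4.5) gives

$$\varepsilon_k=2(b-1)\xi_k+2\omega_k+\tfrac12\kappa v_k+o(|\xi_k|+\omega_k+v_k),$$

where $\omega_k=\mu_k/s_k>0$. All three leading terms are positive. Thus $\varepsilon_k\ge\omega_k$, that is $\nu_k\ge s_k\mu_k$, for all large $k$. This contradicts Theorem 4.1(3). □

### 4.2 Convergence to a Prescribed False Limit

We use the Poincaré–Miranda theorem [11]. It states that continuous functions $E_1,\dots,E_N$ on an $N$-dimensional box have a common zero if each $E_k$ is positive on one of the two faces belonging to the $k$-th coordinate and negative on the other.

**Lemma 4.5.** *Suppose (4.3) holds and either (I) $b>1$, or (II) $b\ne0$ and $\kappa<0$. Then some pure run converges to $(\bar x,\bar\lambda)$. In case (I) it can be chosen so that $\nu_k/\|d_k\|^p\to\infty$ for every $p>4$.*

*Proof.* We use the normal form. We define points and multipliers in terms of a small $\delta>0$ and parameters $t_1,t_2,\ldots\in[t^-,t^+]$, and then choose the parameters to obtain a run. In this proof $o(1)$ refers to $\delta\to0$. All estimates are uniform in $k$ and in the parameters.

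*(1) The points.* Put $x_k=v_k(\pi_k,1)^T$ and $v_0=\delta$. The slopes $\pi_k$ are defined as follows.

- In case (I), fix $0<t^-<1/b<t^+<1$. Let $\pi_0=-\delta$ and $\pi_k=t_k\pi_{k-1}$.
- In case (II), fix $t^-=\kappa/2$ and $t^+=\kappa/8$. Let $\pi_0=t_1\delta^2$ and $\pi_k=t_{k+1}v_{k-1}^4$.

The linearized constraint holds if we define

$$v_{k+1}=\frac{\nabla c(x_k)^Tx_k-c(x_k)}{\nabla c(x_k)^T(\pi_{k+1},1)^T}.$$

Induction and Taylor's formula give $0<v_k\le\delta$, $\pi_k=O(\delta)$ and $v_{k+1}=(1+o(1))v_k^2$. In case (I), $v_{k+1}\le\delta(2\delta)^{k+1}$ and $|\pi_k|\ge\delta(t^-)^k$, so $v_{k+1}=o(|\pi_k|)$. In case (II), $\pi_k=(t_{k+1}+o(1))v_{k+1}$. In both cases there is a constant $\vartheta<1$ such that

$$\pi_k<0,\qquad|\pi_{k+1}|\le\vartheta|\pi_k|,\qquad v_{k+1}=O(|\pi_k|). \tag{4.6}$$

Define $s_k$ and $e_k=(\xi_k,1)^T$ by $x_{k+1}-x_k=-s_ke_k$. Then

$$s_k=(1+o(1))v_k,\qquad \xi_k=(1+o(1))\pi_k,\qquad \xi_{k+1}-\xi_k\asymp|\pi_k| .$$

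*(2) The multipliers.* Set $\lambda_0=0$. Once $\lambda_k$ is known, so are $r_k,z_k,\varepsilon_k,\omega_k$. Define $\lambda_{k+1}$ by (3.4), which is linear in $\lambda_{k+1}$ with coefficient $-1+o(1)$.

If $|\lambda_k|\le1$, then $z_k=O(1)$ and so $\lambda_{k+1}=O(\delta)$. Hence all multipliers are $O(\delta)$. By (4.5), $z_k^Te_{k+1}=o(1)$, and thus $r_{k+1}^Te_k=o(v_{k+1})$. We also have $\omega_{k+1}=r_{k+1}^Te_k+r_{k+1,1}(\xi_{k+1}-\xi_k)$. With (4.4) and (4.6) this gives

$$\lambda_{k+1}=(1+o(1))\pi_k,\qquad \omega_{k+1}=\pi_{k+1}-\pi_k+o(|\pi_k|)\asymp|\pi_k|. \tag{4.7}$$

*(3) The remaining equations.* For $k\ge1$ define the number $K_{k+1}$ by (3.3). Then

$$K_{k+1}\asymp\frac1{v_{k+1}|\pi_k|},\qquad 0<\chi_k:=\frac{s_k}{\omega_kK_{k+1}}=o(1). \tag{4.8}$$

Put $D_1=1$ and define $D_{k+1}$ by

$$D_{k+1}=\chi_kD_k(z_{k,1}^2+D_{k+1}). \tag{4.9}$$

Since $z_{k,1}=b+o(1)\ne0$, induction gives $0<D_k\le1$. We wish to make

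$$E_k:=\varepsilon_k-\frac{z_{k,1}^2+D_{k+1}}{K_{k+1}}$$

vanish for all $k\ge1$. By (4.5)–(4.8),

$$E_k=2b\pi_k-2\pi_{k-1}+\tfrac12\kappa v_k+o(|\pi_{k-1}|).$$

Therefore

$$\frac{E_k}{|\pi_{k-1}|}=2(1-bt_k)+o(1)\ \text{ in case (I)},\qquad \frac{E_k}{v_k}=\tfrac12\kappa-2t_k+o(1)\ \text{ in case (II)}.$$

Fix $\delta$ small. Then $E_k>0$ when $t_k=t^-$ and $E_k<0$ when $t_k=t^+$, whatever the other parameters are. Each $E_k$ depends continuously on finitely many parameters.

For each $N$, freeze $t_j$ for $j>N$ and solve $E_1=\dots=E_N=0$ by the Poincaré–Miranda theorem. A coordinatewise convergent subsequence of these solutions gives parameters for which every $E_k$ vanishes. In particular $\varepsilon_k>0$ for all $k\ge1$.

*(4) The matrices.* For $k\geq1$, let $B_k$ be the symmetric matrix with $B_ke_k=r_k/s_k$ and $\det B_k=D_k$. Since $e_k^TB_ke_k=\omega_k/s_k>0$, it exists and is unique by (3.1), and it is positive definite. Thus (2.2) holds.

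Let $B'$ be the BFGS update of $B_k$ with the pair $d_k,y_k$. By $E_k=0$ and (4.9),

$$\det B'=D_ks_k\varepsilon_k/\omega_k=\chi_kD_kK_{k+1}\varepsilon_k=D_{k+1}.$$

By (3.1) and $E_k=0$, we have $B'_{11}=K_{k+1}$. Equations (3.3) and (3.4) hold by construction, so $B'e_{k+1}=r_{k+1}/s_{k+1}$. Uniqueness gives $B'=B_{k+1}$.

The sequence starting at $k=1$ is therefore a pure run, and $(x_k,\lambda_k)\to0$. In case (I), $\nu_k=s_k^2\varepsilon_k\asymp v_k^4|\pi_k|$. Here $|\pi_k|\ge\delta(t^-)^k$, whereas $\|d_k\|\asymp v_k$ decreases quadratically. This proves the last assertion. □

**Lemma 4.6.** *Fix any admissible parameters of Li's algorithm. When started from a sufficiently late pair $(x_k,B_k)$ of the run constructed in Lemma 4.5, the algorithm follows that run and accepts every first trial step.*

*Proof.* Eventually $\|d_k\|_\infty<\rho^{(0)}$. Also $h(x_{k+1})=O(h(x_k)^2)$, which gives the first part of (2.1). For the original functions and multipliers,

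$$\Delta\Psi=\lambda_kc(x_k)+\tfrac12\mu_k,\qquad \Delta f=\lambda_kc(x_k)+\mu_k+O(\|d_k\|^2).$$

We have $|c(x_k)|\asymp\|d_k\|$ and $\mu_k/\|d_k\|\to0$. If $\bar\lambda\ne0$, it follows that $\Delta f/\Delta\Psi\to1$.

If $\bar\lambda=0$, the normalization does not change $\lambda_kc(x_k)$. With the uniform estimates (4.7), and $\delta$ small,

$$\Delta\Psi=\tfrac12s_k\big(\pi_{k-1}+\pi_k+o(|\pi_{k-1}|)\big)<0.$$

In both cases (2.1) holds. □

We can now state the main theorem.

**Theorem 4.7.** *Let Assumption 4.3 hold, with $e$ scaled by (4.2).*

*(1) If $(\bar x,\bar\lambda)$ is a false limit, then $\bar We=b\bar r$ for some $b$, and $b\ge1$ or $\kappa\le0$. In every run with this limit, $x_k\to\bar x$ Q-quadratically.*

*(2) Suppose $\bar We=b\bar r$, and either $b>1$, or $b\neq0$ and $\kappa<0$. Then $(\bar x,\bar\lambda)$ is the limit of a pure run which Li's algorithm generates without rejecting a step.*

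*In particular, outside the cases $b\in\{0,1\}$ and $\kappa=0$, the pair is a false limit if and only if $\bar We=b\bar r$ with $b>1$ or $\kappa<0$.*

*Proof.* Part (1) follows from Theorem 4.1 and Lemmas 4.2 and 4.4, since $\|d_{k+1}\|=O(\|d_k\|^2)$ implies $\|x_k-\bar x\|/\|d_k\|\to1$. Part (2) follows from Lemmas 4.5 and 4.6. □

These runs satisfy the first two standard assumptions of [8], namely bounded iterates and smooth functions. Hence the third, bounded matrices, cannot be deleted from Theorem 4.17 of [8].

## 5. Applications of the Criterion

### 5.1 Eigenvalue Problems and Regular Minimizers

**Corollary 5.1.** *Consider $\min\frac12x^TAx$ subject to $\frac12(x^Tx-1)=0$, where $A$ is a symmetric $n\times n$ matrix. Let $\bar x$ be a unit vector that lies in the span of two eigenvectors and is not itself an eigenvector. Then, from a suitable initial point and positive definite matrix, Li's algorithm converges Q-quadratically to $\bar x$.*

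*Proof.* First let $n=2$ and $\bar\lambda=\bar x^TA\bar x$. Then $\bar W=A-\bar\lambda I$, and $\bar r=\bar W\bar x$ is nonzero and orthogonal to $\bar x$. Equation (4.2) gives $e=2\bar x$, so $b=2$ and Theorem 4.7(2) applies.

For general $n$, construct the run in the invariant plane containing $\bar x$, and extend each $B_k$ by the identity on the orthogonal complement. All gradients and steps lie in the plane, so (2.1)–(2.3) are preserved. A late enough start keeps the trust region inactive. □

**Corollary 5.2.** *Let $n=2$, $m=1$ and $f,c\in C^3$. Let $(x^*,\lambda^*)$ be a KT pair with $\nabla c(x^*)\ne0$, and suppose $W^*=\nabla^2L(x^*,\lambda^*)$ is positive on the tangent line.*

*(1) If $W^*$ is positive definite, some neighbourhood of $(x^*,\lambda^*)$ contains no false limit.*

*(2) Suppose $W^*$ is indefinite and $\nabla^2c(x^*)$ is not a multiple of $W^*$. Then, on at least one side of $x^*$ along the feasible curve, every nearby point $\bar x\ne x^*$ is a limit as in Theorem 4.7(2), with $\bar\lambda\to\lambda^*$ as $\bar x\to x^*$. If $\nabla^2c(x^*)$ is definite, this holds on both sides.*

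*Proof.* Part (1) follows from Theorem 4.1.

For (2), the quadratic form of $W^*$ vanishes on two lines. The form of $\nabla^2c(x^*)$ is nonzero on at least one of them. Let $e^*$ span such a line, and let $T(x)$ be a continuous unit tangent, with $T^*=T(x^*)$. The vector $e^*$ is not tangent, so we can scale it by (4.2). Since $W^*e^*$ is nonzero and orthogonal to $e^*$, we have $T^{*T}W^*e^*\ne0$.

For $e=e^*+\tau T^*$, put $\lambda(x,\tau)=\nabla f(x)^Te/\nabla c(x)^Te$, so that $\nabla L^Te=0$. As $\lambda(x^*,\tau)=\lambda^*$, the function $e^T\nabla^2L(x,\lambda(x,\tau))e$ has $\tau$-derivative $2T^{*T}W^*e^*\neq0$ at $(x^*,0)$. The implicit function theorem gives a continuous root $\tau(x)$. Rescaling by (4.2), we obtain $e(x)\to e^*$.

By the second order condition, $\nabla f(x)^TT(x)$ is nonzero at nearby feasible $x\ne x^*$ and changes sign at $x^*$. So Assumption 4.3 and (4.3) hold at these points, with

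$$b(x)=\frac{T(x)^T\nabla^2L\,e(x)}{\nabla f(x)^TT(x)} .$$

The numerator has a nonzero limit. Thus $b(x)\to+\infty$ on one side of $x^*$.

If $\nabla^2c(x^*)$ is definite, both lines can be used, and (4.2) places their two vectors on the same side of the tangent. These are positive multiples of $e^*+\tau T^*$ at the two roots of the quadratic $(e^*+\tau T^*)^TW^*(e^*+\tau T^*)$. Its derivatives at the roots have opposite signs, so the two choices cover both sides. □

For instance, Example 3.1 of [8] minimizes $3v^2-2u$ subject to $u=v^2$. Add $\alpha uv$ to its objective, with any $\alpha\ne0$. Then $W^*=\begin{pmatrix}0&\alpha\\ \alpha&2\end{pmatrix}$, and Corollary 5.2 gives an arc of false limits ending at the local minimizer.

### 5.2 Comparison of Li's Rule with Curvature Thresholds

A familiar safeguard updates only when $\nu_k$ exceeds a threshold, as in the cautious update of Li and Fukushima [9]. Fix $\eta>0$ and $p>0$, and replace Li's rule by

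$$\text{use (2.3) with }\hat y_k=y_k\ \text{ if }\ \nu_k\ge\eta\|d_k\|^p,\qquad B_{k+1}=B_k\ \text{ otherwise}. \tag{5.1}$$

A larger $p$ discards less curvature information from short steps.

**Theorem 5.3.** *Let $n=2$, $m=1$, and define runs by (2.2) and (5.1).*

*(1) If $p\le4$, there is no false limit with $\nabla c(\bar x)\ne0$.*

*(2) If $p>4$, every pair satisfying Assumption 4.3 and (4.3) with $b>1$ is still a false limit.*

*Proof.* The proofs of Theorem 4.1 and Lemma 4.2 do not use the reason for skipping an update, so they apply to (5.1). At a false limit with $\nabla c(\bar x)\neq0$ they give $\mu_{k+1}=o(\|d_{k+1}\|)=o(\|d_k\|^2)$. Hence $\|d_k\|^2\operatorname{tr}B_{k+1}\to\infty$.

If $p\le4$, iteration $j$ raises the trace by at most $O(\|d_j\|^{-2})$. The steps decrease quadratically, so summation gives $\operatorname{tr}B_{k+1}=O(\|d_k\|^{-2})$. This contradiction proves (1).

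For (2), a tail of the run in Lemma 4.5(I) satisfies $\nu_k\ge\eta\|d_k\|^p$ throughout. □

To summarize, the false limits found here are reached without a single rejected step, so neither the filter angle nor the second trial step of [8] affects them. They are removed by changing the update rule. We have not classified the degenerate cases of Theorem 4.7, runs whose multipliers do not converge, or false limits in higher dimensions.

## References

[1] P.T. Boggs, J.W. Tolle and P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. Control Optim.*, **20** (1982), 161–171.

[2] Y.H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693–701.

[3] Y.H. Dai, A perfect example for the BFGS method, *Math. Program.*, **138** (2013), 501–530.

[4] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Program.*, **91** (2002), 239–269.

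[5] R. Fletcher, S. Leyffer and Ph.L. Toint, On the global convergence of a filter-SQP algorithm, *SIAM J. Optim.*, **13** (2002), 44–59.

[6] B. Gebken, Technical results on the convergence of quasi-Newton methods for nonsmooth optimization, arXiv:2511.03296, 2025.

[7] S.P. Han, A globally convergent method for nonlinear programming, *J. Optim. Theory Appl.*, **22** (1977), 297–309.

[8] D. Li, A new SQP-Filter method for solving nonlinear programming problems, *J. Comput. Math.*, **24** (2006), 609–634.

[9] D.H. Li and M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, **11** (2001), 1054–1064.

[10] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.*, **99** (2004), 49–61.

[11] C. Miranda, Un'osservazione su un teorema di Brouwer, *Boll. Un. Mat. Ital. (2)*, **3** (1940), 5–7.

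[12] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: Nonlinear Programming, SIAM-AMS Proceedings 9, 1976, 53–72.

[13] M.J.D. Powell, A fast algorithm for nonlinearly constrained optimization calculations, in: Numerical Analysis, Lecture Notes in Mathematics 630, Springer, 1978, 144–157.

[14] M.J.D. Powell, The performance of two subroutines for constrained optimization on some difficult test problems, in: Numerical Optimization 1984, SIAM, 1985, 160–177.
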